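\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\VTR}{\hat{V}_{\mathrm{TR}}}
\DeclareMathOperator{\Var}{Var}

\title{Short Proofs for Triply Robust Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bias and variance bounds of Liu, Liu, Anandkumar and Yue for the triply robust off-policy estimator. The proof uses no property of robust regression. If the reward model is trained on separate data, both bounds follow from the classical unbiasedness of the doubly robust estimator and the boundedness of its summands. If the data are reused, we bound the bias in two elementary ways, and the geometric mean of the two bounds is already below the claimed one. We also prove the accompanying minimax lower bound, with better constants, from two reward distributions that differ only in the sign of a rare outlier.
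\end{abstract}

\section{Introduction}

A contextual bandit log records contexts, the actions chosen by a logging policy, and the rewards of those actions. Off-policy evaluation (OPE) asks what a different policy would have earned. One can answer by fitting a reward model, by reweighting the logged rewards, or by combining the two in a doubly robust (DR) estimator \cite{robins,dudik}.

Liu, Liu, Anandkumar and Yue \cite{tr} fit the reward model by robust regression under covariate shift \cite{chen}, and call the resulting DR estimator \emph{triply robust} (TR). Their main guarantee bounds its bias and variance (their Theorems 1 and 2). Their argument combines an imported generalization theorem for robust regression \cite{safe}, a lemma on the moments of the fitted model that is stated without proof, and the DR variance decomposition. They also give a minimax lower bound (their Theorem 3), through hypothesis testing, Le Cam's inequality, a Kullback--Leibler computation and a constrained optimization.

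Their bias argument needs an accurate reward model because it bounds the two occurrences of the model in the estimator separately. These occurrences have opposite signs and, for a fixed model, equal means. In this paper we keep them together. Our contributions are:

\begin{itemize}
\item We observe that for a held-out reward model, this classical cancellation proves the bias and variance bounds in a few lines.
\item We prove the same bounds when the model is fitted to the evaluation data, by any algorithm. The argument in \cite{tr} does not address this dependence. The only nonelementary result we quote is McDiarmid's inequality.
\item We prove a stronger minimax bound without tests or divergences.
\end{itemize}

The statements in \cite{tr} leave some conventions implicit. We fix them in Section~\ref{prelim}, following the proofs given there. In particular, the estimator uses the true logging policy; Section~\ref{examples} shows that the bias bound is false without this.

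\section{Preliminaries}\label{prelim}

\subsection{Off-Policy Evaluation and the TR Estimator}

The log $S=\{(x_i,a_i,r_i)\}_{i=1}^n$ is i.i.d., with $x\sim P$, $a\sim p(\cdot|x)$ and $r\sim P(\cdot|x,a)$. We write $E_p$ for expectation under this law, and $E_\pi$ when actions come from the target policy $\pi$. The goal is to estimate $V^\pi=E_\pi[r]$. The weight $w(x,a)=\pi(a|x)/p(a|x)$ is assumed finite. For a function $g(x,a)$, put $g_\pi(x)=E_{a\sim\pi(\cdot|x)}[g(x,a)]$. Then
\begin{equation}\label{change}
E_p[wg\mid x]=g_\pi(x),\qquad E_p[wr]=V^\pi,\qquad E_p[w]=1.
\end{equation}
With $w_i=w(x_i,a_i)$, the DR estimator with reward model $g$ is
\begin{equation}\label{dr}
\hat V(g)=\frac1n\sum_{i=1}^n\Big[w_i\big(r_i-g(x_i,a_i)\big)+g_\pi(x_i)\Big].
\end{equation}
The TR estimator is $\VTR=\hat V(\hat\mu)$, where $\hat\mu$ is the mean predicted by robust regression.

\subsection{Setting for the Bias and Variance Bounds}\label{upper}

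\textbf{Assumptions.} As in \cite[Appendix B]{tr}, the logging policy is accurate, $w\le W$ (so $W\ge1$), and rewards and predictions are bounded by $1$ in absolute value. The model $\hat\mu$ lies in a fixed class $\F$ of such predictors, and $|g-g'|\le M$ pointwise for all $g,g'\in\F$. Suprema over $\F$ are assumed measurable. Terms $O(\cdot)$ involving $\log(1/\delta)$ are understood for $0<\delta\le1/2$.

\textbf{The quantity $\epsilon$.} With independent uniform signs $\xi_i$, the empirical and expected Rademacher complexities of $\F$ on $n$ logged points are
\[
\hat\Rad=E_\xi\sup_{g\in\F}\frac1n\sum_{i=1}^n\xi_i\,g(x_i,a_i)\ \ge0,
\qquad \Rad_n=E[\hat\Rad].
\]
The bounds of \cite{tr} are expressed through
\begin{equation}\label{eps}
\epsilon=\sqrt W\left[(2WB+\sigma_0^{-2})^{-1}+\eta_1+4M\hat\Rad+3M^2\sqrt{\frac{\log(2/\delta)}{2n}}\right]^{1/2}.
\end{equation}
Here and below, $\eta_1,\eta_2$ are the slacks in the regression's moment constraints, $B$ bounds one of its parameters, $\sigma_0^2$ is the variance of its base distribution, and $l>0$ is a lower bound on its features $f$. For the upper bounds we use only that these numbers are nonnegative.

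\textbf{Two protocols.} The theorems in \cite{tr} do not say whether $\hat\mu$ is trained on $S$, so we cover both possibilities. In the \emph{held-out} protocol, $\hat\mu$ is trained on an independent sample, and bias and variance are conditional on that sample. In the \emph{same-sample} protocol, $\hat\mu$ may depend arbitrarily on $S$ and on further randomness, and bias and variance are unconditional. In both, ``with probability $1-\delta$'' refers to the training sample, on which $\hat\Rad$ is computed.

\subsection{Setting for the Minimax Bound}\label{lower}

Let $m_1$ and $m_2$ be the mean and mean square of the training rewards, now regarded as fixed numbers. Let $\mathcal S$ be the set of all conditional reward laws $D(r|x,a)$, bounded or not, with
\begin{equation}\label{class}
\big|E_{p,D}[r^2]-m_2\big|\le\eta_1,\qquad \big|E_{p,D}[r]-m_1\big|\le\beta .
\end{equation}
The proof in \cite[Appendix C]{tr} uses $\beta=\eta_2/l$ and bounds the risk
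\[
\mathcal R=\inf_{\hat v}\sup_{D\in\mathcal S}E_D\big[(\hat v-v_D)^2\big],\qquad v_D=E_{\pi,D}[r],
\]
where $\hat v$ sees $n$ logged points with rewards drawn from $D$. The bound claimed there is
\begin{equation}\label{theirs}
\mathcal R\ge\min\left\{\frac{\omega^2\eta_2^2}{64el^2},\
\frac{\big(-4c+\sqrt{16c^2+8\omega^2(n+2)\eta_1}\big)^2}{128e(n+2)^2}\right\},
\qquad c=E_p[wr],
\end{equation}
assuming that $w$ and $r$ are independent. The number $\omega$ is printed as $w$ in \cite{tr}, and arises in the proof as $E_p[w]=1$. We allow both $\omega=1$ and the larger value $\omega=E_p[w^2]^{1/2}$.

\section{Guarantees for Triply Robust Evaluation}

\subsection{Bias and Variance Analysis}

Both results are stated in the setting of Section~\ref{upper}, in terms of
\[
b=\min\{M,\ 2W\Rad_n\}.
\]
Inequalities \eqref{bias} and \eqref{variance} are Theorems 1 and 2 of \cite{tr}. The proof is in Appendix~\ref{appA}.

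\begin{theorem}\label{thm:bias}
The absolute bias of $\VTR$ is zero in the held-out protocol and at most $b$ in the same-sample protocol. With probability at least $1-\delta$ we have $b\le\epsilon$, and hence, in either protocol,
\begin{equation}\label{bias}
\big|E[\VTR]-V^\pi\big|\le W\eta_1/l+\epsilon+O\big(\sqrt{W\log(1/\delta)/n}\big).
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:variance}
The variance of $\VTR$ is at most $9W^2/n$ in the held-out protocol and at most $2b^2+72W^2/n$ in the same-sample protocol. Hence, in either protocol, with probability at least $1-\delta$,
\begin{equation}\label{variance}
\Var[\VTR]\le2W^2\eta_2+2W^2(2WB+\sigma_0^{-2})^{-1}+O\big(W^2\sqrt{\log(1/\delta)/n}\big)+2\epsilon^2 .
\end{equation}
\end{theorem}

The two terms of $b$ limit how far the choice of $\hat\mu$ can move the estimator, one through the diameter of $\F$ and one through its ability to fit noise. Their product $2WM\Rad_n$ has the form of the third term of $\epsilon^2$, which is why $b\le\epsilon$. The proof shows that every term involving $\eta_1,\eta_2,B,\sigma_0$ or $l$ can be deleted from \eqref{eps}, \eqref{bias} and \eqref{variance}.

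\subsection{Minimax Analysis}

The next result is stated in the setting of Section~\ref{lower} and proved in Appendix~\ref{appB}.

\begin{theorem}\label{thm:minimax}
Let $\omega=1$, or let $\omega=E_p[w^2]^{1/2}<\infty$. Then
\begin{equation}\label{ours}
\mathcal R\ge\frac{\omega^2}{e}\min\left\{\frac{\beta^2}{4},\ \frac{\eta_1}{n+1}+\frac{m_2}{(n+1)^2}\right\}.
\end{equation}
For $\omega=1$ this holds even if $\mathcal S$ is restricted to laws under which $r$ is independent of $(x,a)$. With $\beta=\eta_2/l$, it implies \eqref{theirs} whenever the true rewards are nonnegative or the true reward law belongs to $\mathcal S$.
\end{theorem}

Some condition like the last one is implicit in \eqref{theirs}, since $c$ refers to the true law and $\mathcal R$ does not. For instance, $m_2=\eta_1=0$ forces $\mathcal R=0$, while the right side of \eqref{theirs} is positive if $c<0<\eta_2$.

\textbf{Prediction risk.} The statement in \cite{tr}, unlike its proof, displays the loss $E_{\pi,D}[(\hat r-r)^2]$ of a reward predictor $\hat r$. By Jensen's inequality this is at least $(E_\pi[\hat r]-v_D)^2$, so Theorem~\ref{thm:minimax} covers that loss too.

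\textbf{The role of $l$.} The mean constraint is printed in \cite{tr} as $|E_{p,D}[r]-m_1|f(x,a)\le\eta_2$. If it is imposed at every $(x,a)$, then \eqref{ours} applies with $\beta=\eta_2/\sup f$. Under that reading $l$ must be replaced by $\sup f$ for value estimation, since for $\pi=p$ the constant estimator $m_1$ has risk at most $\beta^2$. For prediction with $\omega=1$ and $c\ge0$, no replacement is needed. Indeed, $\mathcal S$ contains $\mathcal N(m_1,m_2-m_1^2+\eta_1)$, under which every predictor has loss at least $\eta_1$, and the second term of \eqref{theirs} is at most $\eta_1$.

\section{Related Work}

\textbf{Doubly Robust Estimation:} Unbiasedness of DR for a fixed model and correct propensities is classical \cite{robins,dudik}, and is recalled in \cite{tr} itself. In the held-out protocol we add only the observation that this fact and boundedness suffice for \eqref{bias} and \eqref{variance}.

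\textbf{Robust Regression:} The expression \eqref{eps} is adapted in \cite{tr} from \cite[Theorem 1]{safe}, whose first term differs. We discard that term, so our proof covers either version. Guo, Liu, Yue and Liu \cite{guo} extend the method to shifts in the context distribution. Their bias bound has the same shape as \eqref{bias} and is again expressed through the regression error.

\textbf{Reuse of Data:} Handling a fitted model by a supremum over its class is the traditional alternative to sample splitting; see \cite{dml} for a discussion, and \cite{jain} for recent work on OPE without splitting. The symmetrization, contraction and concentration steps in Appendix~\ref{appA} are standard \cite{lt,bm}. They also underlie Rademacher generalization bounds such as the one imported in \cite{tr}. We apply them to the estimator instead of the regression loss, and recover $\epsilon$ as a geometric mean.

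\textbf{Lower Bounds:} Minimax bounds for OPE are due to Li, Munos and Szepesv\'ari \cite{li} and Wang, Agarwal and Dud\'ik \cite{wang}. Both perturb the means of Gaussian rewards, as does \cite{tr}. Perturbing in proportion to $w$, and conditioning on an uninformative sample, both appear in \cite{li}. The rare outlier of unknown sign comes from heavy-tailed mean estimation; see Devroye, Lerasle, Lugosi and Oliveira \cite[Theorem 3.1]{devroye}. We adapt it to the constraints \eqref{class}.

\section{Examples}\label{examples}

\textbf{Does reusing the data create bias?} It can, and the bound $b$ cannot be improved by a constant factor. Take nonatomic contexts and $r\equiv1$. Let $p$ be uniform on $K$ actions and let $\pi$ always choose action $1$, so $W=K$. Let $\F$ consist of the indicators of finite sets of pairs $(x,1)$. Then $M=1$, $\Rad_n=1/(2K)$ and $b=1$. If $\hat\mu$ is the indicator of the logged pairs with $a_i=1$, then $\VTR$ is almost surely the fraction of such pairs. Its absolute bias is $1-1/K$.

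\textbf{Can the logging policy be inaccurate?} Suppose \eqref{dr} uses weights $\pi/\hat p$ for a fixed $\hat p\ne p$. The held-out variance bound survives, with the same proof, if $\pi/\hat p\le W$. The bias bound \eqref{bias} does not, even for exact robust regression.

Take one context, $\pi=p$ uniform on $\{0,1\}$, and $r=a$. Use the feature $f\equiv1$, the base distribution $\mathcal N(1/2,1/4)$, and $\eta_1=\eta_2=1/10$. With probability tending to one, the base distribution satisfies both moment constraints. Robust regression, which minimizes the worst-case log loss relative to the base, then returns the base: its relative loss is always zero, while any other prediction has positive relative loss when the adversary plays the base. So $\hat\mu\equiv1/2$. Now set $\hat p(1)=1/(2W)$. Both $\pi/p$ and $\pi/\hat p$ are at most $W$, and the held-out bias is at least $(W-1)/4$. The right side of \eqref{bias} is $W/10+O(\sqrt W)$, which is smaller for large $W$.

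In this example $E_p|r-\hat\mu|=1/2$, whatever $\hat p$ is, whereas Lemma 1 of \cite{tr} asserts the bound $1/10+o(1)$. So that lemma fails as stated, although the two theorems deduced from it hold when $\hat p=p$.

\section{Conclusion and Future Work}

The bias and variance bounds for TR follow from the form of the DR estimator and hold for every way of choosing a model from $\F$. The minimax bound follows from the chance that $n$ samples miss an event of probability at most $1/(n+1)$. These results therefore do not explain the empirical advantage of robust regression reported in \cite{tr}. That advantage is largest when the logging policy is estimated, and a guarantee specific to robust regression in that regime would be of interest.

\begin{thebibliography}{99}
\bibitem{bm} P.~Bartlett and S.~Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. \emph{JMLR}, 2002.
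\bibitem{chen} X.~Chen, M.~Monfort, A.~Liu and B.~Ziebart. Robust covariate shift regression. \emph{AISTATS}, 2016.
\bibitem{dml} V.~Chernozhukov, D.~Chetverikov, M.~Demirer, E.~Duflo, C.~Hansen, W.~Newey and J.~Robins. Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal}, 2018.
\bibitem{devroye} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~Oliveira. Sub-Gaussian mean estimators. \emph{Annals of Statistics}, 2016. arXiv:1509.05845.
\bibitem{dudik} M.~Dud\'ik, J.~Langford and L.~Li. Doubly robust policy evaluation and learning. \emph{ICML}, 2011.
\bibitem{guo} Y.~Guo, H.~Liu, Y.~Yue and A.~Liu. Distributionally robust policy evaluation under general covariate shift in contextual bandits. \emph{TMLR}, 2024. arXiv:2401.11353.
\bibitem{jain} S.~Jain, G.~Braun and M.~Imaizumi. High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794, 2026.
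\bibitem{lt} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{li} L.~Li, R.~Munos and C.~Szepesv\'ari. On minimax optimal offline policy evaluation. arXiv:1409.3653, 2014.
\bibitem{tr} A.~Liu, H.~Liu, A.~Anandkumar and Y.~Yue. Triply robust off-policy evaluation. arXiv:1911.05811, 2019.
\bibitem{safe} A.~Liu, G.~Shi, S.-J.~Chung, A.~Anandkumar and Y.~Yue. Robust regression for safe exploration in control. \emph{L4DC}, 2020. arXiv:1906.05819.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. \emph{Surveys in Combinatorics}, 1989.
\bibitem{robins} J.~Robins and A.~Rotnitzky. Semiparametric efficiency in multivariate regression models with missing data. \emph{JASA}, 1995.
\bibitem{wang} Y.-X.~Wang, A.~Agarwal and M.~Dud\'ik. Optimal and adaptive off-policy evaluation in contextual bandits. \emph{ICML}, 2017. arXiv:1612.01205.
\end{thebibliography}

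\appendix

\section{Proof of Theorem \ref{thm:bias} and Theorem \ref{thm:variance}}\label{appA}

\begin{proof}[Proof for the held-out protocol]
Condition on the training sample, so that $g=\hat\mu$ is fixed. The summands of \eqref{dr} are then independent. By \eqref{change} each has mean $V^\pi$, and each is at most $2W+1\le3W$ in absolute value. So the bias is zero and the variance is at most $9W^2/n$. Since $1/n\le2\sqrt{\log(1/\delta)/n}$, both \eqref{bias} and \eqref{variance} follow.
\end{proof}

For the other protocol we use McDiarmid's inequality \cite{mcd}. If $H$ is a function of $n$ independent variables, and changing any one of them changes $H$ by at most $L/n$, then
\begin{equation}\label{mcd}
\Pr(H-EH>t)\le\exp(-2nt^2/L^2)\qquad\text{for all }t>0.
\end{equation}

\begin{proof}[Proof for the same-sample protocol]
Put $U=\sup_{g\in\F}\hat V(g)-V^\pi$ and $U'=V^\pi-\inf_{g\in\F}\hat V(g)$. However $\hat\mu$ is chosen,
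\begin{equation}\label{sandwich}
-U'\le\VTR-V^\pi\le U .
\end{equation}

\textbf{Bias.} It suffices to show $EU\le b$ and $EU'\le b$. Since $E_p[wr]=V^\pi$,
\[
EU=E\sup_{g\in\F}\frac1n\sum_i\big[g_\pi(x_i)-w_i\,g(x_i,a_i)\big].
\]
The same formula gives $EU'$ when $\F$ is replaced by $-\F$, which has the same $M$ and $\Rad_n$. So we treat only $U$.

Let $g^+$ and $g^-$ be the pointwise supremum and infimum of $\F$. By \eqref{change},
\[
EU\le E_p\big[g^+_\pi-wg^-\big]=E_\pi[g^+-g^-]\le M .
\]

Next, draw a second action $a_i'\sim p(\cdot|x_i)$ independently for each $i$, and put $w_i'=w(x_i,a_i')$. Then $g_\pi(x_i)=E[w_i'g(x_i,a_i')\mid S]$. Moving this expectation outside the supremum can only increase $EU$. Swapping $a_i$ with $a_i'$ preserves the joint law of contexts and actions, so we may also insert random signs:
\[
EU\le E\sup_{g\in\F}\frac1n\sum_i\xi_i\big[w_i'g(x_i,a_i')-w_i\,g(x_i,a_i)\big]
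\le2E\sup_{g\in\F}\frac1n\sum_i\xi_iw_i\,g(x_i,a_i)\le2W\Rad_n .
\]
For the last step, fix $S$. The function $t\mapsto E_\xi\sup_g\sum_i\xi_it_i\,g(x_i,a_i)$ is convex and even in each $t_i$, hence nondecreasing in each $t_i\ge0$. So each $w_i$ may be raised to $W$.

\textbf{Comparison with $\epsilon$.} We may assume $M>0$, as otherwise $b=0$. Subtracting $(g^++g^-)/2$ from every member of $\F$ leaves $\hat\Rad$ unchanged and puts all values in $[-M/2,M/2]$. Hence one data point changes $\hat\Rad$ by at most $M/n$. By \eqref{mcd} for $-\hat\Rad$, with probability at least $1-\delta$,
\[
b^2\le M\cdot2W\Rad_n\le W\left[2M\hat\Rad+2M^2\sqrt{\frac{\log(1/\delta)}{2n}}\right]\le\epsilon^2 .
\]
This proves Theorem~\ref{thm:bias}.

\textbf{Variance.} One data point changes $U$ or $U'$ by at most $6W/n$. Let $T=\max\{|\VTR-V^\pi|-b,\,0\}$. By \eqref{mcd}, \eqref{sandwich} and $EU,EU'\le b$, we have $\Pr(T^2>s)\le2\exp(-ns/(18W^2))$. Integrating over $s>0$ gives $E[T^2]\le36W^2/n$. Therefore
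\[
\Var[\VTR]\le E\big[(\VTR-V^\pi)^2\big]\le E\big[(b+T)^2\big]\le2b^2+72W^2/n .
\]
On the event $b\le\epsilon$ this implies \eqref{variance}, which proves Theorem~\ref{thm:variance}.
\end{proof}

\section{Proof of Theorem \ref{thm:minimax}}\label{appB}

\begin{proof}
Take $h=1$ for the first choice of $\omega$ and $h=w$ for the second. In both cases $E_p[h]=1$ and $E_p[h^2]=E_\pi[h]=\omega^2\ge1$. Put
\[
z=\sqrt{m_2+(n+1)\eta_1}\ \ge|m_1|,\qquad q=\min\Big\{\frac{\beta}{2z},\ \frac1{n+1}\Big\},
\]
so that the right side of \eqref{ours} is $(q\omega z)^2/e$. (If $z=0$, then \eqref{ours} is trivial.)

Define two laws $D_\pm$ as follows. With probability $1-q$, draw $r$ from the empirical distribution of the training rewards, ignoring $(x,a)$. With probability $q$, return the outlier $\pm z\,h(x,a)/\omega$. Under $p$, the second moment differs from $m_2$ by $q(z^2-m_2)\le\eta_1$, and the mean differs from $m_1$ by at most $q(z/\omega+|m_1|)\le2qz\le\beta$. So $D_\pm\in\mathcal S$, and $r$ is independent of $(x,a)$ when $h=1$. The policy values are $v_\pm=(1-q)m_1\pm q\omega z$.

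With probability $(1-q)^n\ge(1+1/n)^{-n}\ge1/e$, no outlier is drawn. Given this event, the sample has the same law $Q$ under $D_+$ and $D_-$. So for any estimator $\hat v$, the average of the two risks is at least
\[
\frac1e\,E_Q\left[\frac{(\hat v-v_+)^2+(\hat v-v_-)^2}{2}\right]\ge\frac1e\Big(\frac{v_+-v_-}{2}\Big)^2=\frac{(q\omega z)^2}{e}.
\]
This proves \eqref{ours}.

It remains to compare \eqref{ours} with \eqref{theirs} when $\beta=\eta_2/l$. Our first term is $16$ times the first term there. The second term of \eqref{theirs} equals
\[
\frac{t(c)^2}{8e(n+2)^2},\qquad t(c)=-c+\sqrt{c^2+\omega^2(n+2)\eta_1/2},
\]
and $t$ is nonnegative and nonincreasing. We have $c\ge-\omega z$. This is clear for nonnegative rewards; if instead the true law is in $\mathcal S$, then independence of $w$ and $r$ gives $|c|=|E_p[r]|\le\sqrt{m_2+\eta_1}\le z$. Since $(n+2)\eta_1/2\le z^2$, it follows that
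\[
t(c)\le t(-\omega z)\le(1+\sqrt2)\,\omega z\le\sqrt8\,\omega z .
\]
So the second term of \eqref{theirs} is at most $\omega^2z^2/(e(n+1)^2)$, which is the second term of \eqref{ours}.
\end{proof}

\end{document}
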